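# The Cost of Imitating a Gaussian Hessian Sketch

Claude

*Autonomous unpublished manuscript*

## Abstract

The exact analysis of iterative Hessian sketching for $n\times d$ least-squares problems uses Gaussian embeddings, which are slow to apply. Fast embeddings come with weaker guarantees. We determine, up to logarithmic factors, the cost of closing this gap at the level of probability distributions. Consider a data-independent embedding with $m$ rows, applied to each column of the data by a linear straight-line program. Let $d\le m\le cn$, where $c$ is an absolute constant, and let $e^{-nd}\le\delta\le 1/2$. We show that $\widetilde\Theta(n+d^2+\log(1/\delta))$ operations per column are necessary and sufficient for the sketched Hessian of every data matrix to be within total variation distance $\delta$ of its Gaussian counterpart. For the sketched data matrix itself, $d^2$ is replaced by $md$. Equality of the laws requires $\Omega(nd/\log n)$ operations per column.

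For inverse polynomial $\delta$, our embedding is explicit and is built from randomized Hadamard transforms, planar rotations and bidiagonal matrices. For smaller $\delta$ we prove existence only. If $n\ge d^{2+\omega}$ for a fixed $\omega>0$, the explicit embedding sketches the data in $O(nd\log n)$ operations, for every $m$ between $d$ and $n$. Any solver that uses its embeddings only through sketched Hessians can then be coupled with its Gaussian version so that all iterates agree, outside an event of probability at most $\delta$ per embedding.

## 1 Least-Squares, Hessian Sketches and Gaussian Embeddings

Let $A\in\mathbb R^{n\times d}$ with $n\ge d$, let $b\in\mathbb R^n$, and let $x^*$ solve

$$\min_{x\in\mathbb R^d}\ \tfrac12\|Ax-b\|^2. \tag{1}$$

The iterative Hessian sketch [21], with an optional momentum term, computes

$$x_{t+1}=x_t-\mu\,(A^\top S_t^\top S_tA)^\dagger A^\top(Ax_t-b)+\beta(x_t-x_{t-1}). \tag{2}$$

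The random embeddings $S_t\in\mathbb R^{m\times n}$ may be all equal (fixed) or independent (refreshed).

Lacotte and Pilanci [15] describe (2) precisely when the embeddings are Gaussian. They give an exact error formula for refreshed embeddings, show that momentum does not improve its rate, and find the same asymptotic rate $d/m$ for a fixed embedding with momentum. They then optimize $m$ in the regime $n\approx d^{2+\omega}$.

A Gaussian sketch costs $O(mnd)$ operations, so their Gaussian complexity bound assumes $m$ parallel workers. The subsampled randomized Hadamard transform (SRHT) costs only $O(nd\log m)$. However, its guarantees in [15] require logarithmic oversampling, and the refreshed SRHT iteration diverged in their experiments when run with the Gaussian parameters.

We ask how cheap an embedding can be if no Hessian sketching method can tell it from a Gaussian one. Nearly linear cost turns out to be possible precisely when $n\gtrsim d^2$, up to logarithmic factors. This is the regime in which [15] optimize the sketch size.

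### 1.1 Embeddings, their cost and their error

An *embedding* is a random matrix $S\in\mathbb R^{m\times n}$ whose law does not depend on the data. We write $G$ for the Gaussian embedding, with independent $\mathcal N(0,1/m)$ entries.

A *linear program of size $s$* takes $x\in\mathbb R^n$ as input and executes $s$ instructions. Each instruction forms a real linear combination of two input coordinates or earlier results. The last $m$ results are the output. We let $\operatorname{cost}(S)$ be the least $s$ such that, almost surely, a program of size $s$ computes $x\mapsto Sx$. Forming $SA$ then takes $O(d\cdot\operatorname{cost}(S))$ arithmetic operations.

We compare $S$ with $G$ through the sketched Hessian and through the sketched data:

$$\operatorname{err}_{\rm H}(S):=\sup_{A\in\mathbb R^{n\times d}}d_{\rm TV}(A^\top S^\top SA,\ A^\top G^\top GA),\qquad \operatorname{err}_{\rm D}(S):=\sup_{A\in\mathbb R^{n\times d}}d_{\rm TV}(SA,\ GA).$$

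Here $d_{\rm TV}$ is the total variation distance between laws. Clearly $\operatorname{err}_{\rm H}\le\operatorname{err}_{\rm D}$.

### 1.2 Notations and assumptions

Throughout, $1\le d\le m\le n$ and $n\ge2$, and arithmetic is exact. The letters $c,C$ denote positive absolute constants that may change from line to line. Subscripts such as $C_a$ indicate further dependencies. The notations $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log n$.

The norm $\|\cdot\|$ is Euclidean for vectors and tensors, and is the operator norm for matrices. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. The integer $N$ is a power of two, and $H$ is the symmetric orthogonal Walsh–Hadamard matrix of order $N$. A standard Gaussian vector or matrix is denoted by $Z$.

A random matrix in the orthogonal group $\mathrm O(N)$ is a *$t$-design* if every polynomial of degree at most $t$ in its entries has the same expectation as under Haar measure.

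## 2 Prior Work and Our Contributions

Fast embeddings [1, 2] are usually analyzed through bounds on the distortion of a subspace. Finer comparisons with the Gaussian embedding are known for particular statistics. The works [14, 16] compute limiting spectra and convergence rates for the SRHT. LESS embeddings [7, 8] approximately reproduce the first two inverse moments of the Gaussian sketch. Dereziński [6] shows that their output is close in total variation to a sub-gaussian design, which need not be Gaussian. Epperly and Webber [11] observe numerically that many fast embeddings behave like Gaussian or Haar ones, and ask for a theoretical account.

The closest earlier work is that of Kapralov, Potluru and Woodruff [13], who introduced the goal of imitating $GA$ in total variation. They compose a CountSketch with a dense Gaussian matrix, and state a running time of $O(\operatorname{nnz}(A))+\widetilde O(m^{1.5}d^3)$ for a small constant distance. Li and Woodruff [17] study the same distance for products of dense Gaussian matrices. The term $m^{1.5}d^3$ is at least $d^{4.5}$. At the sketch size $m\approx n/d$ prescribed in [15], it exceeds the cost of solving (1) directly.

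Another approach is to randomize the whole column space of $A$ by planar rotations. This takes $\Omega(nd)$ rotations by a dimension count, as recalled in [12]. Shorter products of rotations are known to give Johnson–Lindenstrauss embeddings [12, 22].

We borrow several ideas from pseudorandomness. Random permutations and signs are used to build unitary designs in [19], for orders $t\ll\sqrt N$, whereas we need orders close to $N$. Correcting approximate moment identities to exact ones is in the spirit of [3]. Passing from Fourier coefficients to total variation follows the theory of small-bias spaces [20]. Lemma 5 is a Gaussian analogue of the theorem that a sum of two small-bias generators fools quadratic polynomials [4, 24]. Its proof separates large and small eigenvalues as in [9].

### 2.1 Our contributions

1. We construct a random $N\times N$ matrix of cost $O(N\log^2N)$ for which any fixed $cN/\log^9N$ linear measurements are jointly close to Gaussian in total variation (Theorem 1).

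2. We obtain embeddings with $\operatorname{err}_{\rm H}\le\delta$ and cost $\widetilde O(n+d^2+\log(1/\delta))$, for $\delta\ge e^{-nd}$ (Theorem 2). This bound does not depend on $m$. The construction is explicit for inverse polynomial $\delta$.

3. We prove lower bounds for linear programs that match up to logarithmic factors when $m\le n/1600$ (Theorem 3). They also rule out reproducing the Gaussian law exactly at cost $o(nd/\log n)$.

4. For $n\ge d^{2+\omega}$, we deduce that Hessian sketching methods can follow their Gaussian trajectories with high probability, at a sequential cost of $O(nd\log n)$ per sketch (Corollary 2).

## 3 Randomized Hadamard Products – a Substitute for a Gaussian Matrix

Let $D$ be a diagonal matrix of independent uniform signs, and put $F:=HDH$. We call $F$ *flat* if every principal submatrix satisfies

$$\|F_{II}\|\le K\sqrt{|I|/N},\qquad K:=C_0\log^2N. \tag{3}$$

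**Lemma 1.** *For a suitable absolute constant $C_0$, the matrix $F$ is flat with probability at least $1-Ne^{-(\log N)^4/8}$.*

The proofs of Lemmas 1–5 are in Section 8.

> **Algorithm 1: Structured Gaussian Matrix.**
>
> **Input:** the matrix $F$ of order $N$, and a depth $L\ge1$. All draws are independent.
>
> 1. Draw $W_1,\dots,W_4$, each distributed as $\Pi_LF\,\Pi_{L-1}F\cdots\Pi_1F\,\Pi_0$, where the $\Pi_j$ are uniform signed permutation matrices.
> 2. Draw $R$ and $R'$, each block diagonal with $N/2$ uniform planar rotations.
> 3. Draw a bidiagonal matrix $B$ with diagonal entries distributed as $\chi_N,\dots,\chi_1$ and subdiagonal entries as $\chi_{N-1},\dots,\chi_1$.
> 4. Return $\Gamma=(W_4R'W_3)\,B\,(W_2RW_1)$ in factored form.

The matrix $\Gamma$ has cost $O(LN\log N)$. Generating it takes $O(LN)$ draws of elementary random variables.

### 3.1 Exact designs of nearly linear order

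A tensor in $(\mathbb R^N)^{\otimes\ell}$ is *traceless* if its contraction over every pair of positions vanishes. The traceless tensors form a subspace $V_\ell$, which is invariant under $g^{\otimes\ell}$ for all $g\in\mathrm O(N)$. Let $\overline\Pi$ be the average of $\Pi^{\otimes\ell}$ over all signed permutations $\Pi$. It is the orthogonal projection onto the tensors that they fix.

The next estimate gives a contraction that is exponential in $\ell$, for $\ell$ up to $cN/\log^8N$.

**Lemma 2.** *If $F$ is flat and $1\le\ell\le N$, then*

$$\big\|\overline\Pi F^{\otimes\ell}\overline\Pi\,\big|_{V_\ell}\big\|\le\big(e^4K(\ell/N)^{1/4}\big)^\ell .$$

Such decay lets us match moments exactly by a small change of measure.

**Lemma 3.** *Let $a\ge1$, and let $\nu$ be a probability measure on $\mathrm O(N)$ such that*

$$\Big\|\int g^{\otimes\ell}d\nu(g)\,\Big|_{V_\ell}\Big\|\le N^{-(a+3)\ell}\qquad(1\le\ell\le2t).$$

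*Then there is a function $w$ with $|w-1|\le4N^{-a-1}$ such that $w\,d\nu$ is the law of a $t$-design.*

### 3.2 From designs to total variation

A design can be discrete. One layer of rotations between two designs provides the smoothness needed for total variation bounds.

**Lemma 4.** *Let $N$ exceed an absolute constant, and let $t\le N/(100\log N)$ be a positive multiple of $4$. Let $W_1,W_2$ be $t$-designs, let $R$ be as in Algorithm 1, and suppose that the three are independent. Let $O$ be Haar distributed. Then, for every $k\ge1$ and every linear map $\Phi:\mathbb R^{N\times N}\to\mathbb R^k$,*

$$d_{\rm TV}\big(\Phi(W_2RW_1),\Phi(O)\big)\le N^{Ck}e^{-ct}.$$

**Theorem 1.** *There are absolute constants $C_1,N_0$ with the following property. Suppose that $N\ge N_0$, that $F$ is flat, and that $a,k\ge1$ satisfy*

$$\Lambda:=\frac{N}{C_1k\log^9N}\ge2,\qquad L\ge\frac{4(a+3)\log N}{\log\Lambda}. \tag{4}$$

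*By changing only the joint law of the signed permutations in Algorithm 1, one obtains a random matrix $\widetilde\Gamma$ with $d_{\rm TV}(\Gamma,\widetilde\Gamma)\le8N^{-a-1}$ and*

$$d_{\rm TV}\big(\Phi(\widetilde\Gamma),\Phi(Z)\big)\le N^{-16k}\quad\text{for every linear }\Phi:\mathbb R^{N\times N}\to\mathbb R^k. \tag{5}$$

*Proof.* See Section 7.1.

## 4 Fast Hessian Sketches – Upper Bounds

The matrix $SA$ consists of $md$ linear measurements of $S$, so Theorem 1 applies to it directly. The sketched Hessian has only $d(d+1)/2$ distinct entries, but they are quadratic in $S$. Adding two independent copies extends (5) to quadratic statistics.

**Lemma 5.** *Let $4\le k\le M$, and let $X\in\mathbb R^M$ be random with $\|X\|\sim\chi_M$. Suppose that $d_{\rm TV}(\Phi(X),\Phi(Z))\le M^{-8k}$ for every linear $\Phi:\mathbb R^M\to\mathbb R^k$. Let $X'$ be an independent copy, and put $\overline X=(X+X')/\sqrt2$. Then every real quadratic form $q$ satisfies*

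$$\big|\mathbb Ee^{iq(\overline X)}-\mathbb Ee^{iq(Z)}\big|\le Ce^{-ck}.$$

The embedding below also has a short independent block of rows, whose role is to smooth the law of the Hessian.

> **Algorithm 2: Fast Gaussian-like Embedding.**
>
> **Input:** dimensions $d\le m\le n\le N$, and a depth $L$.
>
> 1. Draw $F=HDH$. Given $F$, run Algorithm 1 three times independently to get $\Gamma_0,\Gamma_1,\Gamma_2$.
> 2. Set $m_0=\min\{m,2d+2\}$.
> 3. Stack the first $m_0$ rows of $\Gamma_0$ above the first $m-m_0$ rows of $(\Gamma_1+\Gamma_2)/\sqrt2$.
> 4. Return $S$, the first $n$ columns of this matrix divided by $\sqrt m$.

The matrix $S$ is never formed. To apply it, pad the input with zeros and apply the factors in turn.

**Theorem 2.**

**(a)** *For $e^{-nd}\le\delta\le1/2$, there exists an embedding with $\operatorname{err}_{\rm H}(S)\le\delta$ and*

$$\operatorname{cost}(S)\le C\big(n\log^2n+(d^2+\log(1/\delta))\log^{12}n\big).$$

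**(b)** *For each $a\ge1$, Algorithm 2 with the parameters of Section 7.2 achieves $\operatorname{err}_{\rm H}(S)\le n^{-a}$ and*

$$\operatorname{cost}(S)\le C_a\big(n\log^2n+d^2\log^{12}n\big).$$

**(c)** *If moreover $n\ge d^{2+\omega}$ with $\omega>0$, then the embedding in (b) has $L\le C_{a,\omega}$ and $\operatorname{cost}(S)\le C_{a,\omega}\,n\log n$.*

*Parts (a) and (b) also hold for $\operatorname{err}_{\rm D}$, with $md$ in place of $d^2$.*

*Proof.* See Section 7.2.

Part (a) uses the change of measure from Lemma 3, and we do not give an efficient sampler for it. In parts (b) and (c), this change of measure appears only in the proof.

## 5 Arbitrary Linear Programs – Lower Bounds

**Theorem 3.** *Let $S$ be an embedding of cost $s$, and let $0\le\delta\le1/2$.*

**(a)** *If $\operatorname{err}_{\rm H}(S)\le\delta$, then $s\ge\max\{n,d^2\}/4$.*

**(b)** *If $\operatorname{err}_{\rm D}(S)\le\delta$, then $s\ge md/2$.*

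**(c)** *If $\operatorname{err}_{\rm H}(S)\le\delta$ and $m\le n/1600$, then*

$$s\ge c\,\frac{\min\{\log(1/\delta),\ nd\}}{\log n}.$$

*Proof.* Parts (a) and (b) count inputs and dimensions. For (c), we show that a short program stretches some fixed subspace far more often than a Gaussian embedding does. See Section 7.3.

Theorems 2 and 3 together determine the optimal cost.

**Corollary 1.** *Let $m\le n/1600$ and $e^{-nd}\le\delta\le1/2$. Then*

$$\min_{\operatorname{err}_{\rm H}(S)\le\delta}\operatorname{cost}(S)=\widetilde\Theta\big(n+d^2+\log(1/\delta)\big),\qquad \min_{\operatorname{err}_{\rm D}(S)\le\delta}\operatorname{cost}(S)=\widetilde\Theta\big(n+md+\log(1/\delta)\big).$$

*For the same range of $m$, zero error in either sense requires cost $\Omega(nd/\log n)$.*

These lower bounds concern the map $x\mapsto Sx$. They do not exclude data-dependent procedures, or savings from treating several columns together by fast matrix multiplication.

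## 6 Consequences for Least-Squares Algorithms

### 6.1 Gaussian iterates from a fast embedding

**Corollary 2.** *Fix $a\ge1$ and $\omega>0$, and let $n\ge d^{2+\omega}$. Consider an algorithm that draws $J$ independent embeddings and uses them only through the matrices $A^\top S_j^\top S_jA$. Its run with the embeddings of Theorem 2(b) can be coupled with its Gaussian run so that all iterates agree with probability at least $1-Jn^{-a}$. Each sketch takes $O_{a,\omega}(nd\log n)$ operations.*

*Proof.* Couple the $J$ pairs of sketched Hessians maximally and independently, and let the two runs share all other randomness. Apply Theorem 2 and a union bound. ∎

The corollary covers (2) with fixed or refreshed embeddings, the preconditioned conjugate gradient method, line searches and adaptive stopping rules.

For example, let $A$ have rank $d$, let $m\ge d+4$, and write $\Delta_t=A(x_t-x^*)$. Put

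$$\mu=\frac{(m-d)(m-d-3)}{m(m-1)},\qquad\beta=0,\qquad\rho=\frac{d+1}{m-1}+\frac2{(m-1)(m-d-1)}.$$

With refreshed Gaussian embeddings, $\mathbb E\|\Delta_T\|^2=\rho^T\|\Delta_0\|^2$ by [15, Corollary 2]. Markov's inequality and Corollary 2 show that the fast embeddings satisfy

$$\mathbb P\big(\|\Delta_T\|^2>\eta^{-1}\rho^T\|\Delta_0\|^2\big)\le\eta+Tn^{-a}\qquad(\eta>0).$$

Thus the Gaussian step size is valid with only four rows of oversampling. The coupling transfers probabilities. We do not claim that it transfers expectations of unbounded quantities.

In the complexity analysis of [15, Section 6.2], the $m$ parallel workers can now be replaced by an additive $O(nd\log n)$ operations on one processor. This is no faster than the SRHT, but it provides the Gaussian law at every sketch size. For sparse data, our embedding can also replace the dense Gaussian stage of [13], since its guarantee holds for every input matrix.

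### 6.2 Summary table

| Embedding | Operations to form $SA$ | $\operatorname{err}_{\rm H}$ |
|---|---|---|
| Gaussian | $O(mnd)$ | $0$ |
| SRHT | $O(nd\log m)$ | $1$, since its law is discrete |
| As stated in [13] | $O(\operatorname{nnz}(A))+\widetilde O(m^{1.5}d^3)$ | small constant |
| Algorithm 2, $n\ge d^{2+\omega}$ | $O_{a,\omega}(nd\log n)$ | $\le n^{-a}$ |
| Algorithm 2, any $n$ | $\widetilde O_a(nd+d^3)$ | $\le n^{-a}$ |
| Theorem 2(a), $\delta\ge e^{-nd}$ | $\widetilde O(nd+d^3+d\log(1/\delta))$ | $\le\delta$ |

## 7 Proofs of Main Results

### 7.1 Structured Gaussian Matrix (Algorithm 1) – Proof of Theorem 1

Choose a multiple $t$ of $4$ with $t\le Ck\log N$ for which the bound in Lemma 4 is at most $N^{-16k}/2$. If $C_1$ is large enough, then (4) implies

$$t\le\frac N{100\log N},\qquad e^4K(2t/N)^{1/4}\le\Lambda^{-1/4}.$$

Let $\nu$ be the common law of the $W_j$. By independence,

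$$\int g^{\otimes\ell}d\nu=(\overline\Pi F^{\otimes\ell}\overline\Pi)^L .$$

For $1\le\ell\le2t$, Lemma 2 bounds the norm of this operator on $V_\ell$ by $\Lambda^{-L\ell/4}\le N^{-(a+3)\ell}$.

Let $w$ be given by Lemma 3. Define $\widetilde\Gamma$ by drawing the four $W_j$ independently from $w\,d\nu$. Each replacement moves the law by at most $2N^{-a-1}$ in total variation, which proves the first claim.

Write $\widetilde\Gamma=Q'BQ$, where $Q=W_2RW_1$ and $Q'=W_4R'W_3$. Given $(B,Q)$, the vector $\Phi(Q'BQ)$ is a linear function of $Q'$. By Lemma 4, we may replace $Q'$ by an independent Haar matrix $O'$ with an error of at most $N^{-16k}/2$. Conditioning on $(O',B)$, we replace $Q$ by an independent Haar matrix $O$ with the same error.

The singular values of $B$ have the same joint law as those of a standard Gaussian matrix $Z$ [10]. Both $O'BO$ and $Z$ are invariant under left and right orthogonal transformations. They therefore have the same law, and (5) follows. ∎

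### 7.2 Fast Embedding (Algorithm 2) – Proof of Theorem 2

Suppose that (4) holds, and fix a flat $F$. Let $\widetilde S$ be the embedding obtained from three independent copies $\widetilde\Gamma_0,\widetilde\Gamma_1,\widetilde\Gamma_2$ of $\widetilde\Gamma$.

**Sketched data.** The matrix $\widetilde SA$ depends on at most $md$ linear measurements of each copy. By (5),

$$\operatorname{err}_{\rm D}(\widetilde S)\le3N^{-16k}\qquad\text{if }k\ge md. \tag{6}$$

**Sketched Hessian.** We claim that

$$\operatorname{err}_{\rm H}(\widetilde S)\le N^{Cd^2}e^{-ck}\qquad\text{if }k\ge4d^2. \tag{7}$$

If $m\le2d+2$, this follows from (6). So let $m>m_0=2d+2$. Every $A$ is a matrix $U\in\mathbb R^{n\times d}$ with orthonormal columns times a $d\times d$ matrix, so it suffices to treat $A=U$.

Write

$$m\,U^\top\widetilde S^\top\widetilde SU=Y_0^\top Y_0+Y^\top Y,$$

where $Y_0$ and $Y$ are the two independent blocks of $\sqrt m\,\widetilde SU$. Since $m_0d\le k$, we may replace $Y_0$ by a standard Gaussian matrix with an error of at most $N^{-16k}$.

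We work on the space of symmetric $d\times d$ matrices with the Frobenius inner product. Let $\Theta$ have eigenvalues $\theta_1,\dots,\theta_d$. The characteristic function $\varphi_0(\Theta)=\det(I-2i\Theta)^{-m_0/2}$ of $Y_0^\top Y_0$ satisfies

$$|\varphi_0(\Theta)|=\prod_j(1+4\theta_j^2)^{-(d+1)/2}.$$

In eigenvalue coordinates, Lebesgue measure has density $v_d\prod_{j<l}|\theta_j-\theta_l|$, with a constant $v_d\le(2\pi)^{d^2}$. Since $|\theta_j-\theta_l|^2\le(1+\theta_j^2)(1+\theta_l^2)$,

$$\int|\varphi_0(\Theta)|\,d\Theta\le v_d\Big(\int_{\mathbb R}\frac{d\theta}{1+\theta^2}\Big)^d\le e^{Cd^2}. \tag{8}$$

Next, $\langle\Theta,Y^\top Y\rangle$ is a quadratic form in $(\widetilde\Gamma_1+\widetilde\Gamma_2)/\sqrt2$. We have $\|\widetilde\Gamma\|_F=\|B\|_F\sim\chi_{N^2}$, so Lemma 5 applies with $M=N^2$. Hence the characteristic function of $Y^\top Y$ is uniformly within $Ce^{-ck}$ of its Gaussian counterpart.

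By (8) and Fourier inversion, $Y_0^\top Y_0+Y^\top Y$ has a density $f$ with

$$\|f-f_{\rm W}\|_\infty\le e^{Cd^2}e^{-ck},$$

where $f_{\rm W}$ is the Wishart density with $m$ degrees of freedom.

The Frobenius ball of radius $N^3$ has volume at most $(2N^3)^{d^2}$. Its complement has Wishart probability at most $\mathbb P(\chi^2_{md}>N^3)\le e^{-N}\le e^{-k}$. Integrating $(f_{\rm W}-f)_+$ over these two sets proves (7).

**Parameters.** In part (a), take $a=1$. In parts (b) and (c), take $\delta=n^{-a}$. Let $p=d^2$ for $\operatorname{err}_{\rm H}$, and $p=md$ for $\operatorname{err}_{\rm D}$. For a large constant $\zeta$ depending only on $a$, set

$$k=\big\lceil\zeta\,(p+\log(1/\delta))\log n\big\rceil,$$

and let $N$ be the least power of two that is at least $\max\{n,\zeta k\log^9n\}$.

Then $\log N\le C_a\log\zeta\,\log n$. For large $\zeta$, it follows that $N\ge N_0$ and $\Lambda\ge2$, and that the relevant bound, (6) or (7), is at most $\delta/2$. Take the least $L$ allowed by (4). The cost is

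$$O(LN\log N)\le C_a\big(n\log^2n+(p+\log(1/\delta))\log^{12}n\big).$$

A flat $F$ exists by Lemma 1, so $\widetilde S$ proves (a).

For (b), condition on $F$. When $F$ is flat, $d_{\rm TV}(S,\widetilde S)\le24N^{-a-1}$. The error of $S$ is therefore at most

$$\tfrac12n^{-a}+24N^{-a-1}+Ne^{-(\log N)^4/8}\le n^{-a}$$

for large $\zeta$. The term $\log(1/\delta)\log^{12}n$ in the cost is absorbed by $C_an\log^2n$.

For (c), we have $k\le C_an^{2/(2+\omega)}\log^2n$. Thus $N\le C_{a,\omega}n$ and $\Lambda\ge\max\{2,\ c_{a,\omega}N^{\omega/(4+2\omega)}\}$. This gives $L\le C_{a,\omega}$. ∎

### 7.3 Lower Bounds – Proof of Theorem 3

A program of size $s$ has at most $(n+s)^{2s}$ possible wirings. For each wiring, the entries of $S$ are polynomials of degree at most $s$ in the $2s$ coefficients.

**Parts (a) and (b).** Each column of $S$ is nonzero with probability at least $1/2$. A program reads at most $2s$ input coordinates, so $2s\ge n/2$.

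Fix $A$ of rank $d$. If $2s<d(d+1)/2$, then $A^\top S^\top SA$ lies in a finite union of polynomial images of $\mathbb R^{2s}$. This is a Lebesgue null set of symmetric matrices, whereas $A^\top G^\top GA$ has a density. The distance would then equal $1$. The same argument for $SA\in\mathbb R^{m\times d}$ gives $2s\ge md$.

**Part (c).** We may assume that $s\le n^2$. By (a), we may also assume that $\delta\le e^{-3n}$. Note that $n\ge1600$. We use the Gaussian tail bound $\mathbb P(\chi_j\ge\sqrt j+u)\le e^{-u^2/2}$.

*Step 1: $S$ often has many large singular values.* For each unit vector $u$,

$$\mathbb P\big(\|Su\|>3\sqrt{n/m}\big)\le e^{-2n}+\delta .$$

A $\frac12$-net of size $5^n$ gives $\mathbb P(\|S\|>6\sqrt{n/m})\le2e^{-0.39n}$.

By the Paley–Zygmund inequality, each column of $S$ has squared norm at least $1/4$ with probability at least $3/16-\delta\ge1/6$. So, with probability at least $1/12$, at least $n/12$ columns have this property. Hence the event

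$$\mathcal G=\big\{\|S\|\le6\sqrt{n/m},\ \ \|S\|_F^2\ge n/48\big\}$$

has probability at least $1/20$.

Put $r=\lceil d/3456\rceil$, and let $\sigma_r(S)$ be the $r$-th largest singular value. On $\mathcal G$,

$$\frac n{48}\le(r-1)\frac{36n}m+m\,\sigma_r(S)^2\le\frac n{96}+m\,\sigma_r(S)^2 .$$

Therefore $\sigma_r(S)\ge\frac1{10}\sqrt{n/m}$.

*Step 2: $S$ often lies in one small cell.* Classify matrices by comparing each entry with every multiple of $1/(20m)$ in $[-7\sqrt{n/m},7\sqrt{n/m}]$. This takes at most $Cn^3$ comparisons. Two matrices that satisfy the conditions of $\mathcal G$ and lie in the same class differ by at most $\frac1{20}\sqrt{n/m}$ in operator norm.

A family of $P\ge v\ge2$ real polynomials of degree at most $s$ in $v$ variables has at most $(50sP/v)^v$ sign patterns [18, Theorem 6.2.1]. Apply this to each wiring, with $v=2s$ and $P=Cn^3$. Programs of size $s$ thus reach at most $n^{Cs}$ classes. For some class $\mathcal C$,

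$$\mathbb P(\mathcal G\cap\{S\in\mathcal C\})\ge n^{-Cs}/20 .$$

*Step 3: choosing the data.* Fix a realization $S_*$ in this event, and let $V\in\mathbb R^{n\times r}$ contain its top $r$ right singular vectors. Throughout the event,

$$\|SV\|_F^2\ge\frac{rn}{400m}.$$

The left side is the trace of the sketched Hessian of the fixed matrix $A=[V,0]\in\mathbb R^{n\times d}$. For the Gaussian embedding, the same inequality has probability

$$\mathbb P\big(\chi_{mr}\ge\sqrt{rn}/20\big)\le e^{-rn/3200},$$

because $m\le n/1600$. Consequently $n^{-Cs}/20\le e^{-rn/3200}+\delta$. Taking logarithms proves (c). ∎

## 8 Proofs of Technical Results

### 8.1 Proof of Lemma 1

We use two published results about independent uniform signs $\varepsilon_1,\dots,\varepsilon_N$.

First, suppose that $x_1,\dots,x_N\in\mathbb R^N$ have entries bounded by $1$ in absolute value, and write $x_{j,I}$ for the restriction of $x_j$ to $I$. Rudelson and Vershynin [23, Section 3] prove that

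$$\mathbb E\max_{|I|\le\ell}\Big\|\sum_j\varepsilon_jx_{j,I}x_{j,I}^\top\Big\|\le C\sqrt\ell\,\log^2N\,\max_{|I|\le\ell}\Big\|\sum_jx_{j,I}x_{j,I}^\top\Big\|^{1/2}.$$

Second, a convex $\sigma$-Lipschitz function $f$ satisfies $\mathbb P(f(\varepsilon)>\mathbb Ef(\varepsilon)+\sigma u)\le e^{-u^2/8}$ [5, Theorem 6.10].

Let $h_j$ be the columns of $H$, so that $F=\sum_j\varepsilon_jh_jh_j^\top$. Put $f(\varepsilon)=\max_{|I|\le\ell}\|F_{II}\|$. The first result, with $x_j=\sqrt Nh_j$, gives $\mathbb Ef\le C\log^2N\sqrt{\ell/N}$.

The function $f$ is the maximum of $|\sum_j\varepsilon_j\langle h_j,x\rangle^2|$ over $\ell$-sparse unit vectors $x$. For these vectors, $\sum_j\langle h_j,x\rangle^4\le\ell/N$. So $f$ is convex and $\sqrt{\ell/N}$-Lipschitz. Take $u=\log^2N$ and a union bound over $\ell\le N$. ∎

### 8.2 Proof of Lemma 2

View a tensor as a function of tuples $\mathbf i\in[N]^\ell$. Let $y\in V_\ell$ be fixed by all signed permutations. Then $y(\mathbf i)$ is unchanged when the values in $\mathbf i$ are relabeled. It vanishes unless every value occurs an even number of times, so we consider only such tuples.

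Call a value that occurs exactly twice a *doubleton*. Let $\alpha_j$ be the sum of $y(\mathbf i)^2$ over tuples with exactly $j$ doubletons, and put $\alpha_{-1}=0$.

**Step 1: doubletons are rare.** Let $\mathbf i$ have a doubleton at a given pair of positions. Let $J$ be the set of values at the other positions, with multiplicities $b_v\ge2$. Write $\mathbf i^v$ for the tuple with the value $v$ at the given pair.

For every $v\notin J$, we have $y(\mathbf i^v)=y(\mathbf i)$. Since $y$ is traceless,

$$(N-|J|)\,y(\mathbf i)=-\sum_{v\in J}y(\mathbf i^v).$$

Now $\sum_{v\in J}(b_v+2)\le2\ell$ and $|J|\le N/2$. The Cauchy–Schwarz inequality gives

$$\sum_{v\notin J}y(\mathbf i^v)^2=(N-|J|)\,y(\mathbf i)^2\le\frac{4\ell}N\sum_{v\in J}\frac{y(\mathbf i^v)^2}{b_v+2}.$$

Sum this inequality over all pairs of positions, and over all assignments of the remaining positions that have $j-1$ doubletons. The left side becomes $j\alpha_j$.

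A tuple on the right has $j-1$ or $j-2$ doubletons. Each of its values of multiplicity $b$ accounts for at most $\binom b2$ appearances, each with weight $1/b$. Its total weight is thus at most $\ell/2$. With $q=\ell/N$, we obtain

$$j\alpha_j\le2\ell q\,(\alpha_{j-1}+\alpha_{j-2})\qquad(j\ge1).$$

The polynomial $\mathcal A(z)=\sum_j\alpha_jz^j$ therefore satisfies $\mathcal A'(z)\le2\ell q(1+z)\mathcal A(z)$ for $z\ge0$. Integrating up to $q^{-1/2}\ge1$ yields

$$\mathcal A(q^{-1/2})\le e^{3\ell}\alpha_0\le e^{3\ell}\|y\|^2. \tag{9}$$

**Step 2: decomposition by support.** For $J\subseteq[N]$, let $y_J$ be the restriction of $y$ to tuples whose set of values is exactly $J$. A tuple with $j$ doubletons has at most $j+(\ell-2j)/4=\ell/4+j/2$ distinct values. By Cauchy–Schwarz and (9),

$$\Big(\sum_J\|y_J\|\Big)^2\le\Big(\sum_Jq^{|J|}\Big)\Big(\sum_Jq^{-|J|}\|y_J\|^2\Big)\le(1+q)^Nq^{-\ell/4}\mathcal A(q^{-1/2})\le e^{4\ell}q^{-\ell/4}\|y\|^2. \tag{10}$$

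**Step 3: using flatness.** Let $x\in V_\ell$ also be fixed by all signed permutations. Nonzero components $x_I$ and $y_J$ have $|I\cup J|\le\ell$. They belong to $(\mathbb R^I)^{\otimes\ell}$ and $(\mathbb R^J)^{\otimes\ell}$, so (3) gives

$$|\langle x_I,F^{\otimes\ell}y_J\rangle|\le\|F_{IJ}\|^\ell\|x_I\|\|y_J\|\le(K\sqrt q)^\ell\|x_I\|\|y_J\|.$$

Summing over $I,J$ and applying (10) to both tensors, we get

$$|\langle x,F^{\otimes\ell}y\rangle|\le(e^4Kq^{1/4})^\ell\|x\|\|y\|.\qquad∎$$

### 8.3 Proof of Lemma 3

Let $\mathcal P_t$ be the space of polynomial functions of degree at most $t$ on $\mathrm O(N)$, and let $dg$ be Haar measure. This space is spanned by the matrix coefficients of the irreducible representations that occur in tensor powers of order at most $t$.

The orthogonal complement of $V_\ell$ is a sum of equivariant images of $(\mathbb R^N)^{\otimes(\ell-2)}$. By induction, each nontrivial irreducible representation associated with $\mathcal P_{2t}$ occurs in the complexification of some $V_\ell$ with $1\le\ell\le2t$.

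For a polynomial function $f$, define the Fourier algebra norm

$$\|f\|_{\mathcal F}=\sum_\pi(\dim\pi)\Big\|\int f(g)\pi(g)\,dg\Big\|_*,$$

where $\pi$ runs over the irreducible unitary representations. It satisfies $\|f\|_\infty\le\|f\|_{\mathcal F}$ and $\|ff'\|_{\mathcal F}\le\|f\|_{\mathcal F}\|f'\|_{\mathcal F}$ [25]. The orthogonal projection $P_t$ of $L^2(dg)$ onto $\mathcal P_t$ only deletes Fourier coefficients, so it does not increase this norm.

Let $h\in\mathcal P_{2t}$ be the real function such that

$$\int f\,d\nu=\int f\,(1+h)\,dg\qquad\text{for all }f\in\mathcal P_{2t}.$$

Its mean is zero, and its other Fourier coefficients in $\mathcal P_{2t}$ are those of $\nu$. The squared dimensions of the distinct constituents of $V_\ell$ sum to at most $N^{2\ell}$. Thus

$$\|h\|_{\mathcal F}\le\sum_{\ell\ge1}N^{2\ell}N^{-(a+3)\ell}\le2N^{-a-1}\le\tfrac12 .$$

A Neumann series now gives a real $w\in\mathcal P_t$ with $w+P_t(hw)=1$ and $\|w-1\|_{\mathcal F}\le4N^{-a-1}$. In particular, $w\ge0$.

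For $f\in\mathcal P_t$, the product $fw$ lies in $\mathcal P_{2t}$. Therefore

$$\int fw\,d\nu=\int f\,(w+hw)\,dg=\int f\,\big(w+P_t(hw)\big)\,dg=\int f\,dg .$$

The choice $f=1$ shows that $w\,d\nu$ is a probability measure. ∎

### 8.4 Proof of Lemma 4

We may assume that $k\le t$, since the bound is trivial otherwise. The map $\Phi$ factors through the orthogonal projection onto a $k$-dimensional subspace $\mathcal L\subset\mathbb R^{N\times N}$. Let $Y$ and $Y'$ be the projections of $\sqrt N\,W_2RW_1$ and $\sqrt N\,O$ onto $\mathcal L$. Both have Frobenius norm at most $N$.

It suffices to compare $Y$ with $Y'$. Note that $Y'$ is the special case of $Y$ in which $W_1$ and $W_2$ are Haar distributed.

**Step 1: low frequencies.** In the polar decomposition $Z=O|Z|$, the two factors are independent and $\mathbb E|Z|=\bar\sigma I$ for a scalar $\bar\sigma$. A uniformly chosen singular value of $Z$ has mean $\bar\sigma$, second moment $N$, and fourth moment at most $3N^2$. Hölder's inequality gives $\bar\sigma\ge\sqrt{N/3}$.

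By Jensen's inequality, for $\Theta\in\mathcal L$,

$$\frac{\mathbb E\langle\Theta,Y'\rangle^t}{t!}\le\frac{3^{t/2}\,\mathbb E\langle\Theta,Z\rangle^t}{t!}\le\Big(\frac{3e\|\Theta\|_F^2}t\Big)^{t/2}.$$

The matrix $W_2RW_1$ is a $t$-design, so $Y$ and $Y'$ have the same moments up to order $t$. Taylor's theorem gives

$$\big|\mathbb Ee^{i\langle\Theta,Y\rangle}-\mathbb Ee^{i\langle\Theta,Y'\rangle}\big|\le2e^{-t}\qquad\text{if }\|\Theta\|_F^2\le t/64. \tag{11}$$

**Step 2: averaging over the rotations.** Let $u_l$ be the columns of $W_2$, and $v_l$ the columns of $W_1^\top$. For $j\le N/2$, set

$$\xi_j(\Theta)=N\big(u_{2j-1}^\top\Theta v_{2j-1}+u_{2j}^\top\Theta v_{2j}\big).$$

Given $W_1,W_2$, the variable $\langle\Theta,Y\rangle$ is a sum of independent sinusoids in the rotation angles. The $j$-th has amplitude at least $|\xi_j|/\sqrt N$.

The Bessel function $J_0$ satisfies $|J_0(x)|\le(1+cx^2)^{-1/4}$. This follows from its expansion at zero, its decay $O(|x|^{-1/2})$, and the inequality $|J_0(x)|<1$ for $x\ne0$. Hence

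$$\big|\mathbb E[e^{i\langle\Theta,Y\rangle}\mid W_1,W_2]\big|\le\prod_j\big(1+c\,\xi_j(\Theta)^2/N\big)^{-1/4}. \tag{12}$$

**Step 3: a polynomial estimate under Haar measure.** Fix $\Theta$ with $\|\Theta\|_F=1$. Put $r=t/4$ and $\gamma=1/288$. We show that, for Haar $W_1$ and $W_2$,

$$\mathbb E\prod_{j\le r}(1-\gamma\xi_j^2)^2\le3e^{-\gamma r}. \tag{13}$$

Let $P_j$ and $P_j'$ project onto the spans of $u_1,\dots,u_{2j}$ and $v_1,\dots,v_{2j}$. Put $s_j=\|(I-P_j)\Theta(I-P'_j)\|_F^2$, which is nonincreasing in $j$.

Condition on the first $2j-2$ vectors of both families. The next two pairs are independent uniform orthonormal pairs in spaces of dimension $N'=N-2j+2\ge N/2$. Each term $u_l^\top\Theta v_l$ of $\xi_j$ has second moment $s_{j-1}/N'^2$ and fourth moment at most $9s_{j-1}^2/N'^4$. The two terms are uncorrelated by sign symmetry.

Thus the conditional second moment $\varsigma$ of $\xi_j$ lies in $[2s_{j-1},8]$, and its conditional fourth moment is at most $36\varsigma^2$. The conditional mean of $(1-\gamma\xi_j^2)^2$ is at most

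$$1-2\gamma\varsigma+36\gamma^2\varsigma^2\le1-\gamma\varsigma\le e^{-2\gamma s_{j-1}}.$$

It follows that $\mathbb E\prod_{j\le r}\big[(1-\gamma\xi_j^2)^2e^{2\gamma s_{j-1}}\big]\le1$. So the event $\{s_r\ge1/2\}$ contributes at most $e^{-\gamma r}$ to (13).

For the complement, we use $s_r\ge1-\|P_r\Theta\|_F^2-\|\Theta P_r'\|_F^2$. Each subtracted term is a convex combination of $\mathrm{Beta}(r,N/2-r)$ variables. Since $r\le N/32$, its moment of order $N/32$ is at most $8^{-N/32}$. Markov's inequality gives $\mathbb P(s_r<1/2)\le2\cdot2^{-N/32}$.

As $|\xi_j|\le2N$, the product in (13) never exceeds $N^{4r}\le e^{N/100}$. The complement therefore contributes at most $2e^{-N/100}\le2e^{-\gamma r}$. This proves (13).

**Step 4: many amplitudes are large.** Let $\Psi$ be the average of $\prod_{j\in J}(1-\gamma\xi_j^2)^2$ over all $r$-element subsets $J$ of $\{1,\dots,N/2\}$. It is a nonnegative polynomial of degree at most $t$ in each of $W_1,W_2$. By (13) and exchangeability under Haar measure, $\mathbb E\Psi\le3e^{-\gamma r}$ for any two independent $t$-designs.

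Suppose that fewer than $\gamma N/32$ indices have $|\xi_j|>1/4$. A uniform $r$-element subset avoids them with probability at least $(1-\gamma/8)^r$. On such a subset, each factor is at least $1-\gamma/8$. Then

$$\Psi\ge(1-\gamma/8)^{2r}\ge e^{-\gamma r/2}.$$

By Markov's inequality, this has probability at most $3e^{-\gamma r/2}$.

Each $\xi_j$ is $2N$-Lipschitz in $\Theta$. Take a $1/(16N)$-net of the unit sphere of $\mathcal L$, of size at most $(48N)^k$. A union bound gives an event $\mathcal E$, determined by $W_1,W_2$, with

$$\mathbb P(\mathcal E^c)\le N^{Ck}e^{-ct}.$$

On $\mathcal E$, every $\Theta\in\mathcal L$ has at least $\gamma N/32$ indices with $|\xi_j(\Theta)|\ge\|\Theta\|_F/8$. The right side of (12) is then at most $(1+c_1\|\Theta\|_F^2/N)^{-2c_2N}$, for absolute constants $c_1,c_2>0$.

**Step 5: Fourier inversion.** For large $N$, we have $k\le t\le c_2N$. Let $\Theta_1,\dots,\Theta_k$ be orthonormal coordinates on $\mathcal L$. If $\|\Theta\|_F^2>t/64$, Step 4 gives

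$$\big|\mathbb E[e^{i\langle\Theta,Y\rangle}\mathbf 1_{\mathcal E}]\big|\le e^{-ct}\big(1+c_1\|\Theta\|_F^2/N\big)^{-k}\le e^{-ct}\prod_{l\le k}\big(1+c_1\Theta_l^2/N\big)^{-1}. \tag{14}$$

The same holds for $Y'$, with its own event $\mathcal E'$. Hence the measures $\mathbb P(Y\in\cdot\,,\mathcal E)$ and $\mathbb P(Y'\in\cdot\,,\mathcal E')$ have densities $f$ and $f'$.

Integrate the difference of their Fourier transforms. On the ball $\|\Theta\|_F^2\le t/64$, whose volume is at most $N^k$, use (11) and the bounds on $\mathbb P(\mathcal E^c)$ and $\mathbb P(\mathcal E'^c)$. Outside the ball, use (14). This gives $\|f-f'\|_\infty\le N^{Ck}e^{-ct}$.

Both densities are supported in a common set of volume at most $(2N)^k$. Therefore

$$d_{\rm TV}(Y,Y')\le(2N)^k\|f-f'\|_\infty+\mathbb P(\mathcal E^c)+\mathbb P(\mathcal E'^c)\le N^{Ck}e^{-ct}.\qquad∎$$

### 8.5 Proof of Lemma 5

The hypotheses do not depend on the choice of orthonormal basis, so let $q(x)=\sum_j\lambda_jx_j^2$. Put

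$$\epsilon=M^{-8k},\qquad r=2\lfloor k/4\rfloor,\qquad\tau=\sum_j\min\{\lambda_j^2,1/144\}.$$

The integer $r$ is even, and $k/4\le r\le k/2$.

**Case 1: $\tau>r/144$.** We show that both expectations are small. Let $E=\operatorname{diag}(\lambda_j)$, and let $\varphi$ be the characteristic function of $X$. By hypothesis, $|\varphi(u)-e^{-\|u\|^2/2}|\le2\epsilon$ for every $u$.

We have $q(\overline X)=\frac12q(X)+\frac12q(X')+\langle EX,X'\rangle$. Let $X''$ be a third independent copy. Cauchy–Schwarz with respect to $X'$ gives

$$|\mathbb Ee^{iq(\overline X)}|^2\le\mathbb E\,|\varphi(E(X-X''))|\le2\epsilon+\mathbb Ee^{-\|E(X-X'')\|^2/2}.$$

Since $e^{-\|u\|^2/2}=\mathbb Ee^{i\langle u,Z\rangle}$, the last expectation equals $\mathbb E|\varphi(EZ)|^2$. Thus

$$|\mathbb Ee^{iq(\overline X)}|^2\le6\epsilon+\prod_j(1+2\lambda_j^2)^{-1/2}\le6\epsilon+e^{-\tau/2}.$$

Also $|\mathbb Ee^{iq(Z)}|^2=\prod_j(1+4\lambda_j^2)^{-1/2}\le e^{-\tau/2}$. The claim follows in this case.

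**Case 2: $\tau\le r/144$.** The set $I=\{j:|\lambda_j|>1/12\}$ has at most $r$ elements. Write

$$e^{iq(x)}=g(x)e^{iV(x)},\qquad V(x)=\sum_{j\notin I}\lambda_j(x_j^2-1),$$

where $|g|=1$ and $g$ depends only on the coordinates in $I$.

For $|u|\le1/4$, we have $\mathbb Ee^{u(Z_1^2-1)}\le e^{2u^2}$. Consequently

$$\frac{\mathbb EV(Z)^r}{r!}\le3^{-r}\,\mathbb Ee^{3|V(Z)|}\le2\cdot3^{-r}e^{18\tau}\le2\cdot2^{-r}. \tag{15}$$

For $l\le r$, expand $gV^l$ as a sum of at most $M^r$ terms $\psi$. Each term depends on at most $2r\le k$ coordinates and satisfies $|\psi(x)|\le(1+\|x\|^2)^r$.

The $L^{2r}$ norm of $\chi_M^2$ is at most $M+4r\le3M$. So both $\psi(\overline X)$ and $\psi(Z)$ have $L^2$ norm at most $(7M)^r$. The relevant coordinates of $\overline X$ and $Z$ can be coupled to agree with probability at least $1-2\epsilon$. Applying Cauchy–Schwarz to each term gives

$$\big|\mathbb E(gV^l)(\overline X)-\mathbb E(gV^l)(Z)\big|\le M^r\cdot2\sqrt{2\epsilon}\,(7M)^r\le3\cdot2^{-r}. \tag{16}$$

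The same bound holds with $g$ replaced by $1$.

Finally,

$$\Big|e^{iV}-\sum_{l<r}\frac{(iV)^l}{l!}\Big|\le\frac{V^r}{r!}.$$

Use (16) for the polynomial part, and (15) together with (16) for the two remainders. The difference of the expectations is at most $C2^{-r}$. ∎

## References

[1] N. Ailon and B. Chazelle. Approximate nearest neighbors and the fast Johnson–Lindenstrauss transform. *STOC*, 2006.

[2] N. Ailon and H. Rauhut. Fast and RIP-optimal transforms. *Discrete & Computational Geometry*, 2014.

[3] N. Alon, O. Goldreich and Y. Mansour. Almost $k$-wise independence versus $k$-wise independence. *Information Processing Letters*, 2003.

[4] A. Bogdanov and E. Viola. Pseudorandom bits for polynomials. *SIAM Journal on Computing*, 2010.

[5] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[6] M. Dereziński. Algorithmic Gaussianization through sketching: converting data into sub-gaussian random designs. *COLT*, 2023.

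[7] M. Dereziński, J. Lacotte, M. Pilanci and M. W. Mahoney. Newton-LESS: sparsification without trade-offs for the sketched Newton update. *NeurIPS*, 2021.

[8] M. Dereziński, Z. Liao, E. Dobriban and M. W. Mahoney. Sparse sketches with small inversion bias. *COLT*, 2021.

[9] I. Diakonikolas, D. M. Kane and J. Nelson. Bounded independence fools degree-2 threshold functions. *FOCS*, 2010.

[10] I. Dumitriu and A. Edelman. Matrix models for beta ensembles. *Journal of Mathematical Physics*, 2002.

[11] E. N. Epperly and R. J. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096, 2026.

[12] V. Jain, N. S. Pillai, A. Sah, M. Sawhney and A. Smith. Fast and memory-optimal dimension reduction using Kac's walk. arXiv:2003.10069, 2020.

[13] M. Kapralov, V. K. Potluru and D. P. Woodruff. How to fake multiply by a Gaussian matrix. *ICML*, 2016.

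[14] J. Lacotte, S. Liu, E. Dobriban and M. Pilanci. Optimal iterative sketching with the subsampled randomized Hadamard transform. *NeurIPS*, 2020.

[15] J. Lacotte and M. Pilanci. Faster least squares optimization. arXiv:1911.02675. Numbering follows the 2019 version.

[16] J. Lacotte and M. Pilanci. Optimal randomized first-order methods for least-squares problems. *ICML*, 2020.

[17] Y. Li and D. P. Woodruff. The product of Gaussian matrices is close to Gaussian. *RANDOM*, 2021.

[18] J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

[19] T. Metger, A. Poremba, M. Sinha and H. Yuen. Simple constructions of linear-depth $t$-designs and pseudorandom unitaries. *FOCS*, 2024.

[20] J. Naor and M. Naor. Small-bias probability spaces: efficient constructions and applications. *SIAM Journal on Computing*, 1993.

[21] M. Pilanci and M. J. Wainwright. Iterative Hessian sketch: fast and accurate solution approximation for constrained least-squares. *Journal of Machine Learning Research*, 2016.

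[22] N. S. Pillai, A. Smith and V. Vaikuntanathan. On the pseudo-mixing of Kac's walk. arXiv:2608.17374, 2026.

[23] M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Communications on Pure and Applied Mathematics*, 2008.

[24] E. Viola. The sum of $d$ small-bias generators fools polynomials of degree $d$. *Computational Complexity*, 2009.

[25] P. Eymard. L'algèbre de Fourier d'un groupe localement compact. *Bulletin de la Société Mathématique de France*, 1964.
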